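\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, tikz}
\usepackage[round]{natbib}

\newcommand{\pps}{\mathcal{P}}
\newcommand{\fams}{\mathbf{F}}
\newcommand{\PG}{P_{\mathrm{G}}}
\newcommand{\PF}{P_{\mathrm{F}}}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Cluster Constraints for Bayesian Network Structure Learning:\\
Short Proofs on Complexity and Facets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Integer programming solvers for Bayesian network structure learning exclude
directed cycles by means of \emph{cluster constraints}, which they generate
during search. Cussens, J\"arvisalo, Korhonen, and Bartlett proved that
finding a violated cluster constraint is NP-hard, even if no parent set has
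more than two elements. They also proved that these constraints define facets
of the family variable polytope. We give simpler, self-contained proofs of
both theorems: (i)~we reduce from vertex cover by adding only two nodes to the
input graph, after which a single identity shows that the violated constraints
correspond exactly to the small vertex covers; and (ii)~we obtain the facet
property directly for every cluster, with no lifting and no theory of
supermodular functions.
\end{abstract}

\section{Introduction}

A Bayesian network describes the dependencies among random variables by an
acyclic digraph. In score-based Bayesian network structure learning (BNSL), one
looks for the digraph that fits the data best according to a given score. The
problem is NP-hard \citep{chickering}, but instances of considerable size can
be solved exactly by integer programming (IP), for example with the
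\textsc{gobnilp} system \citep{cussens11,bartlett}.

The IP approach rests on the \emph{cluster constraints} of \citet{jaakkola}.
There are exponentially many of them, so a solver adds one only when it is
violated by the solution of the current linear relaxation. The search for such
a constraint is called the \emph{weak separation problem}. Both
\textsc{gobnilp} and recent column generation methods \citep{yang} hand it to
an auxiliary integer program, while \citet{trosser} confine the search to a
subclass of constraints that can be found in polynomial time.

The theoretical justification for these designs is the main result of
\citet*{cjkb}: weak separation is NP-hard, already for parent sets of size at
most two. Their reduction from vertex cover is the only earlier proof of which
we are aware, and it is the starting point for ours. The contributions of this
article are two new proofs.

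\begin{itemize}
\item Our main contribution, in Section~\ref{sec:complexity}, is a simpler
  proof of the hardness theorem, with the same bound on parent set size. The
  earlier reduction makes as many copies of an edge gadget as the input graph
  has edges, and then has to estimate the effect of selecting any subset of
  the copies. We use one copy, and one identity replaces the case analysis and
  all of the estimates. The reduction also becomes linear in size.
\item In Section~\ref{sec:facets} we give a short proof of the other central
  theorem of the same article, which says that cluster constraints and their
  higher-order generalisations are facet-defining.
\end{itemize}

The two proofs are independent of each other, and neither uses a lemma from
earlier work on BNSL. Section~\ref{sec:ip} collects the definitions they need.

\section{The BNSL Integer Program and its Polytopes}
\label{sec:ip}

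In this section we fix terminology, which follows that of \citet{cjkb}.

\subsection{Family Variables and Two Polytopes}

An instance of BNSL has a finite node set $V$ and, for each $i \in V$, an
explicit list $\pps(i) \subseteq 2^{V \setminus \{i\}}$ of permitted parent
sets, one of which is $\emptyset$. A pair $(i,J)$ with $J \in \pps(i)$ is a
\emph{family}, written $i \leftarrow J$. The instance also assigns a score to
each family, but the scores play no part in what follows.

Let $\fams$ be the set of families with a non-empty parent set. A
\emph{permitted digraph} is a choice of one parent set from $\pps(i)$ for every
node $i$. We identify it with the vector $x \in \{0,1\}^{\fams}$ in which
$x_{i \leftarrow J} = 1$ exactly when $J$ is chosen for $i$. The \emph{digraph
polytope} $\PG$ is the convex hull of all permitted digraphs, and the
\emph{family variable polytope} $\PF$ is the convex hull of the acyclic ones.
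When cycles are allowed, the nodes choose independently, so $\PG$ is a product
of simplices:
\begin{equation}
  \label{eq:pg}
  \PG = \Bigl\{ x \in \mathbb{R}^{\fams}_{\geq 0} \Bigm|
  \sum_{J \in \pps(i) \setminus \{\emptyset\}} x_{i \leftarrow J} \leq 1
  \ \text{ for all } i \in V \Bigr\}.
\end{equation}

\subsection{Cluster Constraints and Weak Separation}

A \emph{cluster} is a set $C \subseteq V$ with $|C| > 1$. In an acyclic digraph
some node of $C$ has no parent in $C$, so every point of $\PF$ satisfies the
\emph{cluster constraint}
\begin{equation}
  \label{eq:cluster}
  \sum_{i \in C} \ \sum_{J \in \pps(i) :\, J \cap C \neq \emptyset}
  x_{i \leftarrow J} \ \leq \ |C| - 1 .
\end{equation}
We call the inner sum the \emph{contribution} of node $i$ to $C$.

\begin{definition}
  The input to the \emph{weak separation problem} is a BNSL instance and a
  rational point $x^* \in \PG$. A cluster is \emph{separating} if $x^*$
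  violates its constraint~\eqref{eq:cluster}. The task is to return a
  separating cluster or to report that there is none.
\end{definition}

\section{Computational Complexity of Weak Separation}
\label{sec:complexity}

In this section we prove the hardness theorem and then compare the argument
with the earlier one. The only external result used in the proof is the
NP-hardness of \emph{vertex cover} \citep{karp}: given a graph $G = (W,E)$ and
an integer $k$, decide whether some set of at most $k$ vertices meets every
edge.

\subsection{A Reduction with Two Additional Nodes}

\begin{theorem}[\citealp{cjkb}]
  \label{thm:hard}
  Weak separation is NP-hard, and it remains so when every permitted parent set
  has at most two elements.
\end{theorem}

\begin{proof}
Let $G = (W,E)$ and $k$ be an instance of vertex cover, where we may assume
$m = |E| \geq 1$ and $0 \leq k \leq |W|$. Let $V = W \cup \{s,t\}$ for two new
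nodes $s$ and $t$. The permitted non-empty parent sets and their values are
(see Figure~\ref{fig:reduction})
\[
  x^*_{t \leftarrow e} = \frac{1}{m} \quad (e \in E), \qquad
  x^*_{s \leftarrow \{t\}} = \frac{1}{m}, \qquad
  x^*_{v \leftarrow \{s\}} = 1 - \frac{1}{m(k+1)} \quad (v \in W).
\]
This takes polynomial time to write down, all parent sets have size at most
two, and $x^* \in \PG$ by~\eqref{eq:pg}.

The contributions to a separating cluster $C$ are each at most $1$ and add up
to more than $|C|-1$, so none of them is zero. Hence
\[
  C \cap W \neq \emptyset \ \Longrightarrow \ s \in C
  \ \Longrightarrow \ t \in C
  \ \Longrightarrow \ C \cap W \neq \emptyset .
\]
Since $C$ is non-empty, it contains both $s$ and $t$.

It therefore suffices to consider clusters $C = U \cup \{s,t\}$ with
$U \subseteq W$. Let $q$ be the number of edges with no endpoint in $U$. At
$x^*$, the left-hand side of~\eqref{eq:cluster} minus the right-hand side is
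\begin{equation}
  \label{eq:identity}
  |U| \Bigl( 1 - \frac{1}{m(k+1)} \Bigr) + \frac{1}{m} + \frac{m-q}{m}
  - \bigl( |U| + 1 \bigr)
  \ = \ \frac{1}{m} \Bigl( 1 - q - \frac{|U|}{k+1} \Bigr).
\end{equation}
This is positive if and only if $q = 0$ and $|U| \leq k$. So a separating
cluster exists if and only if $G$ has a vertex cover with at most $k$ vertices.
\end{proof}

\begin{figure}[t]
  \centering
  \begin{tikzpicture}[>=stealth, thick]
    \node[draw, rounded corners, minimum width=2.6cm, minimum height=0.8cm]
      (W) at (0,0) {$W$};
    \node[draw, circle] (s) at (-2.2,2) {$s$};
    \node[draw, circle] (t) at (2.2,2) {$t$};
    \draw[->] (t) -- node[above] {$\frac{1}{m}$} (s);
    \draw[->] (s) -- node[left=8pt]
      {$1-\frac{1}{m(k+1)}$ for each vertex} (W);
    \draw[->] (W) -- node[right=8pt] {$\frac{1}{m}$ for each edge} (t);
  \end{tikzpicture}
  \caption{The point $x^*$ in the proof of Theorem~\ref{thm:hard}. Arrows lead
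    from parents to children.}
  \label{fig:reduction}
\end{figure}

As an example, let $G$ have the two edges $\{a,b\}$ and $\{b,c\}$, and let
$k=1$. For $U = \{b\}$ the value of~\eqref{eq:identity} is $1/4$, so
$\{b,s,t\}$ is separating. For $U = \{a\}$, which misses an edge, the value is
$-1/4$. For $U = \{a,c\}$, which is a cover but is too large, it is $0$.

\subsection{Relation to the Earlier Reduction}

Two ingredients of the construction are due to \citet{cjkb}. One is the gadget
node that has every edge as a parent set of value $1/m$. The other is to charge
for each selected vertex by keeping its contribution slightly below $1$. In
addition, the step that forces $s$ and $t$ into $C$ is a variant of their
observation that a separating cluster contains a cycle of the digraph obtained
by rounding $x^*$ up.

The new ingredient is the family $s \leftarrow \{t\}$. An uncovered edge lowers
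the contribution of a gadget node by only $1/m$, whereas a cluster constraint
can in general be violated by as much as $1$. The earlier reduction closes this
gap by using $m$ gadget nodes. A cluster may then contain any number of them,
and the proof needs three separate calculations: an evaluation for vertex
covers, an upper bound for large vertex sets, and another upper bound for small
sets that are not covers. We close the gap from the other side. Every
separating cluster contains $s$, whose contribution is only $1/m$, so no
constraint is violated by more than $1/m$. One uncovered edge at one gadget
node is then enough to cancel the violation.

\begin{remark}
  Let $n = |W|$. The earlier reduction has $m(m+n)$ non-empty families, while
  ours has $m+n+1$. Under the exponential time hypothesis, vertex cover cannot
  be solved in time $2^{o(n+m)}$ \citep{ipz}. Under that hypothesis, therefore,
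  weak separation cannot be solved in time $2^{o(|V| + |\fams|)}$ times a
  polynomial in the input length, even for parent sets of size at most two.
\end{remark}

\section{Cluster Constraints as Facets}
\label{sec:facets}

In this section we turn to the strength of cluster constraints, in the general
form introduced by \citet{cussens11}. Let $C$ be a cluster and $r$ an integer
with $1 \leq r < |C|$. In a topological order of an acyclic digraph, each of
the first $r$ nodes of $C$ has fewer than $r$ parents in $C$. So the
\emph{$r$-cluster inequality}
\begin{equation}
  \label{eq:rcluster}
  \sum_{i \in C} \ \sum_{J \in \pps(i) :\, |J \cap C| \geq r}
  x_{i \leftarrow J} \ \leq \ |C| - r
\end{equation}
is valid for $\PF$. For $r=1$ it is the cluster constraint~\eqref{eq:cluster}.

Several proofs are known that~\eqref{eq:rcluster} is facet-defining when all
parent sets are permitted. \citet{cjkb} settle the case $C = V$ using acyclic
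tournaments, pass to other clusters by a lifting theorem, and treat restricted
parent sets by a further rank argument. \citet*{chs} use a correspondence
between certain facets and extreme supermodular functions, and \citet{studeny}
extends the result to inequalities arising from connected matroids.

From the first of these proofs we keep the standard indirect method
\citep{wolsey} and the device of changing the parents of a single node. In
place of tournaments we start from digraphs with only two layers, which allows
every cluster to be handled at once. The hypothesis below holds when all parent
sets are permitted, and also when the only restriction is a size limit of at
least $r$.

\begin{theorem}
  \label{thm:facet}
  Let $C \subseteq V$ and $1 \leq r < |C|$. Suppose that, for each $i \in C$,
  every $r$-element subset of $C \setminus \{i\}$ belongs to $\pps(i)$.
  Then~\eqref{eq:rcluster} defines a facet of $\PF$.
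\end{theorem}

\begin{proof}
Call a family $i \leftarrow J$ \emph{counted} if $i \in C$ and
$|J \cap C| \geq r$. Call a permitted digraph \emph{tight} if it is acyclic and
uses exactly $|C|-r$ counted families, that is, if it lies on the face defined
by~\eqref{eq:rcluster}. For an $r$-element set $K \subseteq C$, let $D_K$ be
the digraph in which every node of $C \setminus K$ has parent set $K$ and no
other node has parents. Each $D_K$ is tight.

The polytope $\PF$ contains the origin and all unit vectors, so it is
full-dimensional. It is thus enough to show that any equation $\mu x = \mu_0$
satisfied by all tight digraphs is a multiple of~\eqref{eq:rcluster} taken with
equality, for then the affine hull of the face is a hyperplane. Put
$\mu_{i \leftarrow \emptyset} = 0$. If two tight digraphs differ only in that
$i$ has parent set $I$ in one and $J$ in the other, then
$\mu_{i \leftarrow I} = \mu_{i \leftarrow J}$. Note also that giving $i$ the
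parent set $J$ creates no cycle if $i$ has no children, or if no node of $J$
has a parent.

First let $i \leftarrow J$ be a family that is not counted. If $i \notin C$,
take any $K$; then $i$ has no children in $D_K$. If $i \in C$, then
$|J \cap C| < r$, so we can take $K \supseteq (J \cap C) \cup \{i\}$; then no
node of $J$ has a parent in $D_K$. In both cases $D_K$ stays tight when the
parent set of $i$ is changed from $\emptyset$ to $J$. Hence
$\mu_{i \leftarrow J} = 0$.

Next let $i \in C$, and fix some $K$ with $i \notin K$. Since $i$ has no
children in $D_K$, this digraph stays tight when $i \leftarrow K$ is replaced
by any counted family $i \leftarrow J$. Hence all counted families of $i$ have
the same coefficient, say $a_i$.

The equation for $D_K$ now reads $\sum_{i \in C \setminus K} a_i = \mu_0$.
Given distinct $i,j \in C$, choose $L \subseteq C \setminus \{i,j\}$ with
$|L| = r-1$. Comparing $K = L \cup \{i\}$ with $K = L \cup \{j\}$ gives
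$a_i = a_j$. So $\mu$ takes a single value $a$ on the counted families and
vanishes on the others, and $\mu_0 = a(|C|-r)$, as required.
\end{proof}

\section{Conclusions}

We have given short proofs of the two facts that explain the role of cluster
constraints in exact BNSL: they are hard to separate, and they define facets.
Hardness with parent sets of size two follows from the single
identity~\eqref{eq:identity}, once a family of small value limits how far any
constraint can be violated. The resulting reduction has linear size, and its
separating clusters are in bijection with the vertex covers of size at most
$k$. The facet property follows by changing one parent set at a time in a
two-layer digraph.

\end{document}
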